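# The Kernel Limit of Newton's Method under Noisy Mini-Batches: Its Exact Lifetime and the Divergence That Follows

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a fixed number of full-batch steps, the regularized Newton method for a shallow neural network (NN) of width $N$ and output scaling $N^{-\beta}$ converges to a linear kernel recursion, which it shares with the Gauss–Newton method. We determine how far this theory extends to mini-batches with noisy labels. It remains valid while the step sizes sum to $o(N^{2-2\beta})$, and it fails once they sum to a constant multiple of $N^{2-2\beta}$. On that time scale we derive a second infinite-width limit, for every batch size and for constant as well as vanishing step sizes. This limit is a nonlinear transport equation, and it separates the two methods. With Robbins–Monro step sizes, Gauss–Newton converges to a global minimizer within distance $O(N^{\beta-1})$ of its initialization. Newton's method instead performs a Wasserstein gradient ascent on the log-determinant of the kernel, and for $\tanh$ we prove that the kernel diverges. We also construct an example in which Newton's method fits the training data while its prediction at almost every other input is of order $N^{1-\beta}$. Finally, for single-sample updates with a small regularizer, no step-size rule prolongs the kernel regime on any bounded noisy data distribution.

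## 1 Introduction

Riedl, Spiliopoulos and Sirignano [1] recently derived the infinite-width limit of the regularized Newton method. For a fixed number of full-batch steps, all neurons stay near their initial values, and the output follows a linear recursion driven by the Newton neural tangent kernel (NNTK). The second derivatives of the NN leave no trace in this limit, so the Gauss–Newton method has the same one [1, 2]. Stochastic algorithms and mini-batching are among the extensions left open in [1]. We show how far the theory extends in that direction when labels are noisy, and what replaces it afterwards.

We use the NN of [1],
$$f^N_\theta(x)=\frac1{N^\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x),\qquad \theta^i=(c^i,w^i),\qquad \beta\in(1/2,1),\tag{1}$$
and absorb the bias by writing inputs as $x=(\check x,1)\in\mathbb R^{d+1}$. At step $k$, we draw a uniformly random set $I_k$ of $b$ indices from a dataset $(x^m,y^m)_{m=1}^M$ and observe noisy labels $y^m+\xi_k^m$. This covers both injected label noise and sampling from replicated measurements. The batch loss is
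$$L_k(\theta)=\frac1{2b}\sum_{m\in I_k}\big(y^m+\xi^m_k-f^N_\theta(x^m)\big)^2 .$$
Its Hessian at $\theta_k$ is $G_k+S_k$, where $G_k$ is the Gauss–Newton matrix and $S_k$ contains the second derivatives of the NN. With the regularizer $\gamma^N=\gamma N^{1-2\beta}$, $\gamma>0$, of [1], the update is
$$\theta_{k+1}=\theta_k+\alpha_kz_k,\qquad \big(\gamma^N I+G_k+\chi S_k\big)z_k=-\nabla L_k(\theta_k),\tag{2}$$
with $z_k=0$ if the matrix is singular. The choice $\chi=1$ gives Newton's method and $\chi=0$ gives Gauss–Newton. We measure time by
$$t_k=\varepsilon^2\sum_{j<k}\alpha_j,\qquad \varepsilon=N^{\beta-1},\qquad k(t)=\max\{k:t_k\le t\}.\tag{3}$$

**Contributions.**

- *A second infinite-width limit.* On the clock (3), the neurons follow a deterministic mean-field equation (Theorem 4). No small-step limit is needed, and the full step $\alpha_k=1$ is included.
- *Lifetime of the kernel regime.* The kernel description holds while $\sum_k\alpha_k=o(N^{2-2\beta})$, and this range is optimal (Corollary 5).
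- *Separation from Gauss–Newton.* With Robbins–Monro step sizes, Gauss–Newton stays near its initialization forever and converges (Theorem 7). With the same step sizes, the kernel of Newton's method diverges (Theorem 8).
- *Divergent predictions.* In an example satisfying the assumptions of [1] on the NN and the inputs, the training error of Newton's method vanishes while its other predictions grow polynomially with the width (Theorem 9).
- *A lower bound for all step-size rules.* For streaming data, batch size one and small $\gamma$, no adaptive choice of step sizes keeps the neurons near their initialization beyond order $N^{2-2\beta}$ (Theorem 10).

**Organization of the paper.** Section 2 states the results and Section 3 discusses their limitations. All proofs are in Appendix A.

**Related works.** The closest works are [1] and its extension to physics-informed losses [2]. Both treat a fixed number of deterministic steps. We use their scaling and their neuron-wise formula for the Newton step.

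*Noise-induced drift.* Label noise drives stochastic gradient descent along the set of minimizers toward flatter points [3, 4]. For a fixed model and vanishing step size, this motion is described in [4, 5] through Katzenberger's theorem [6]. There, label noise acts at second order in the step size. Label noise can also move two-layer linear networks out of the lazy regime [7], and anisotropic label noise can increase sharpness [8]. In our setting the width is the large parameter, the step size may be of order one, and the drift of Newton's method is of first order in it.

*Bias of stochastic preconditioners.* It is known that using one batch for both the gradient and the preconditioner biases the update [9, 10]. We identify what this bias accumulates to in a wide NN.

*Techniques.* Our change of variables is an approximate form of the limit map in [4, 6], combined with a perturbed test function [11]. The comparison with independent particles is standard in mean-field analysis [12]. The use of a regular level set to trap neurons is borrowed from Chizat and Bach [13].

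**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $\langle a\rangle=\frac1N\sum_ia^i$ for averages over neurons, and $\mu^N_k$ for the empirical measure of $\theta_k$. The vectors $f_\theta^N(\mathbf x),\mathbf y,\xi_k\in\mathbb R^M$ collect outputs, labels and noise. We abbreviate $\sigma_m=\sigma(w\cdot x^m)$, and likewise $\sigma_m'$ and $\sigma_m''$. Limits of random quantities are in probability as $N\to\infty$ unless stated otherwise.

## 2 Long-time analysis of mini-batch Newton's method in the infinite-width limit

### 2.1 Assumptions

**Assumption 1 (NN).** The activation $\sigma\in C^3$ is non-polynomial, and $\sigma,\sigma',\sigma'',\sigma'''$ are bounded. The $\theta^i_0$ are i.i.d. with law $\mu_0$. Under $\mu_0$, the weight $c$ is bounded, has mean zero and positive variance, and is independent of $w$. The law of $w$ has full support.

**Assumption 2 (Data and step sizes).** The inputs $\check x^1,\dots,\check x^M$ are nonzero and pairwise non-collinear. The $\xi^m_k$ are i.i.d. and bounded, with mean zero and variance $\tau^2>0$. Noise, batches and initialization are independent. The step sizes $\alpha_k\in(0,1]$ form a fixed sequence with $\sum_k\alpha_k=\infty$ and $\alpha_k\to\alpha\in[0,1]$.

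On the NN and the inputs, we add to the hypotheses of [1] only the third derivative and the positive variance of $c$. These assumptions hold throughout, except that Section 2.5 replaces Assumption 2.

### 2.2 The limit equation

For a neuron $\vartheta=(c,w)$, let $\phi_m(\vartheta)=c\sigma_m$, and let $s(\vartheta)$ be the matrix with rows $\nabla\phi_m^\top$. The kernel of a measure $\mu$ is
$$K(\mu)=\int ss^\top d\mu .$$
The functions $w\mapsto\sigma_m$ are linearly independent (see [14] and the positivity proof for the limit kernel in [1]). Hence $K(\mu)\succ0$ whenever the $w$-marginal of $\mu$ has full support. In particular, $K_0=K(\mu_0)\succ0$.

Let $P$ be the diagonal projection onto a random batch, and set
$$g=b\gamma,\qquad R=R_P(K)=P(gI+PKP)^{-1}P,\qquad \bar R=\mathbb E R .$$
The mini-batch form of the limit equation of [1] is
$$f^*_{k+1}=f^*_k+\alpha_kK_0R_{P_k}(K_0)\,(\mathbf y+\xi_k-f^*_k),\qquad f_0^*=0.\tag{4}$$
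For $b=M$, the matrix $K_0R_P(K_0)$ is the NNTK.

The long-time limit involves two further matrices. For $K\succ0$, define the symmetric matrix $\Sigma=\Sigma(K)$ by
$$\mathcal L\Sigma:=\bar RK\Sigma+\Sigma K\bar R-\alpha\,\mathbb E[RK\Sigma KR]=\alpha\tau^2\,\mathbb E[R^2].\tag{5}$$
It is the stationary covariance of $K^{-1}(f^*_k-\mathbf y)$ when the kernel is frozen at $K$. Then set
$$Q(K)=\frac\chi g\Big(\tau^2\bar R+\mathbb E[PK\Sigma KR]\Big)-\bar RK\Sigma .\tag{6}$$
For a matrix $Q$ and a vector field $U$, put
$$W_Q=\sum_{m,n}Q_{mn}\nabla^2\phi_m\nabla\phi_n,\qquad \Pi_\mu U=U-s^\top K(\mu)^{-1}\!\int sU\,d\mu .$$
Thus $\Pi_\mu$ is the orthogonal projection in $L^2(\mu)$ onto the fields that preserve $\int\phi\,d\mu$. The limit equation is
$$\partial_tX_t=\mathcal V(X_t,\mu_t),\qquad \mathcal V(\cdot,\mu)=\Pi_\mu W_{Q(K(\mu))},\qquad \mu_t=(X_t)_\#\mu_0,\qquad X_0=\mathrm{id}.\tag{7}$$
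We write $K_t=K(\mu_t)$ and $F_t(x)=\int c\,\sigma(w\cdot x)\,d\mu_t$. We call $\alpha=0$ and $b=M$ the *gradient cases*.

**Lemma 3.**

(i) *For $K\succ0$, the operator $\mathcal L$ is invertible, $\Sigma\succeq0$, and $Q$ is smooth in $K$.*

(ii) *Equation (7) has a unique maximal solution with $K_t\succ0$ and bounded displacement $X_t-\mathrm{id}$, defined on an interval $[0,T^*)$.*

(iii) *In the gradient cases $Q=\nabla\Psi$. If $\alpha=0$, then*
$$\Psi(K)=\frac{\chi\tau^2}{g}\,\mathbb E\log\det\Big(I+\frac{PKP}{g}\Big).$$
*If $b=M$, then $\Psi(K)=\operatorname{tr}\psi(K)$, where $\psi(0)=0$ and*
$$\psi'(\lambda)=\frac{\tau^2}{2g+(2-\alpha)\lambda}\Big(\frac{2\chi}{g}-\frac{\alpha}{g+\lambda}\Big).$$
*In both cases,*
$$\frac d{dt}\Psi(K_t)=2\int|\mathcal V(\cdot,\mu_t)|^2d\mu_t .\tag{8}$$

In the gradient cases, (7) is therefore a constrained Wasserstein gradient ascent of $\frac12\Psi(K(\mu))$.

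### 2.3 Convergence to the limit and the lifetime of the kernel regime

**Theorem 4 (Long-time limit).** *Let $T<T^*$. With probability tending to one, the matrix in (2) is positive definite for all $k\le k(T)$. Moreover,*
$$\max_{k\le k(T)}\ \max_{i\le N}\ \big|\theta^i_k-X_{t_k}(\theta^i_0)\big|\to0 .$$
*Consequently, for $t\le T$ and every input $x$,*
$$K(\mu^N_{k(t)})\to K_t,\qquad N^{\beta-1}f^N_{\theta_{k(t)}}(x)\to F_t(x).$$
*If $\alpha=0$ and $t>0$, then also $f^N_{\theta_{k(t)}}(\mathbf x)\to\mathbf y$.*

**Corollary 5 (Lifetime of the kernel regime).**

(i) *If $\sum_{k<n_N}\alpha_k=o(N^{2-2\beta})$, then for both methods*
$$\max_{k\le n_N}\max_i|\theta_k^i-\theta_0^i|\to0,\qquad f^N_{\theta_{n_N}}(\mathbf x)-f^*_{n_N}\to0 .$$

(ii) *Let $\chi=1$. Suppose that $\sigma'$ vanishes at $\pm\infty$, or that we are in a gradient case. Then, for every sufficiently small $t>0$, the mean squared displacement $\langle|\theta_{k(t)}-\theta_0|^2\rangle$ converges to a positive constant. In the gradient cases, $K_t\ne K_0$ for all $t\in(0,T^*)$.*

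Part (ii) covers $\tanh$ and the sigmoid for every batch size and every $\alpha\in[0,1]$.

**Remark 6 (Origin of the separation).** The term $S_k$ remains negligible relative to $\gamma^N$ throughout Theorem 4, so the effect is not caused by a loss of positive definiteness. Rather, $S_k$ and $\nabla L_k$ contain the same noise. Their product moves each neuron by order $\alpha_k\varepsilon^2$ per step and has nonzero mean. For $\alpha=0$, this is the only drift, and Gauss–Newton has $Q=0$. For $b=M$ and $\alpha>0$, the function $\psi$ is increasing for Newton and decreasing for Gauss–Newton, so the two methods push the kernel in opposite directions.

### 2.4 Convergence of Gauss–Newton and divergence of Newton's method

For Gauss–Newton, decreasing step sizes remove the time restriction completely.

**Theorem 7 (Gauss–Newton converges).** *Let $\chi=0$ and $\sum_k\alpha_k^2<\infty$. With probability tending to one, $\theta_k$ converges as $k\to\infty$ to some $\theta_\infty$ with $f^N_{\theta_\infty}(\mathbf x)=\mathbf y$. Moreover, for every input $x$,*
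$$\sup_{k\ge0}\max_i|\theta^i_k-\theta^i_0|=O_{\mathbb P}(N^{\beta-1}),\qquad \sup_{k\ge0}|f^N_{\theta_k}(x)|=O_{\mathbb P}(1).$$

Both bounds fail for Newton's method. The next two theorems apply, in particular, to the step sizes of Theorem 7.

**Theorem 8 (The kernel diverges).** *Let $\chi=1$ and $\sigma=\tanh$, and consider a gradient case. Suppose the law of $c$ is symmetric and has no atom at zero. Then $T^*=\infty$ and $|K_t|\to\infty$ as $t\to\infty$. Consequently,*
$$\sup_k|K(\mu^N_k)|\to\infty,\qquad \sup_k\max_i|c_k^i|\to\infty .$$

This holds for every dataset, regularizer $\gamma$ and noise level. The a priori bound on the output weights in [1] therefore has no version that is uniform in time for noisy training.

**Theorem 9 (The predictions diverge).** *Let $\chi=1$, $\alpha=0$, $\sigma=\cos$, $w\sim\mathcal N(0,I)$ and $\mathbb Ec^3\ne0$. For Lebesgue-almost every $\check x$ and all sufficiently small $t>0$ (depending on $x$),*
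$$f^N_{\theta_{k(t)}}(\mathbf x)\to\mathbf y,\qquad \frac{f^N_{\theta_{k(t)}}(x)}{N^{1-\beta}}\to F_t(x)\neq0 .$$

The order $N^{1-\beta}$ is the largest that an NN (1) with bounded output weights can attain.

### 2.5 Arbitrary data distributions and step-size rules

The lower bound does not require finitely many inputs or a prescribed schedule. Let $(x_k,y_k)$ be i.i.d. samples from any law with compact support, independent of $\theta_0$, and let $\mathcal X$ be the support of the inputs. Put $f^\circ(x)=\mathbb E[y\,|\,x]$ and assume $\mathbb E(y-f^\circ(x))^2>0$. We apply (2) with $\chi=1$ and $L_k=\frac12(y_k-f^N_\theta(x_k))^2$. This includes one pass over an i.i.d. dataset. Define
$$\mathsf K^w(x)=|x|^2\,\mathbb E[c^2]\,\mathbb E[\sigma'(w\cdot x)^2]>0,\qquad \nu_\delta=\inf\{k:\max_i|\theta_k^i-\theta_0^i|>\delta\}.$$

**Theorem 10 (Lower bound for all step-size rules).** *Let $\gamma<\min_{\mathcal X}\mathsf K^w$. There are $\delta,C>0$ such that, with probability tending to one over $\theta_0$,*
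$$\mathbb E\Big[\sum_{k<\nu_\delta}\alpha_k\ \Big|\ \theta_0\Big]\le CN^{2-2\beta}$$
*for every rule that chooses $\alpha_k\in(0,1]$ from $N$, $\theta_0$ and the samples preceding $(x_k,y_k)$.*

Small $\gamma$ is the regime that [1] recommends for removing spectral bias.

## 3 Conclusions and limitations

With noisy mini-batches, the kernel theory of Newton's method holds up to a cumulative step size of order $N^{2-2\beta}$ and no further. Beyond that point, the non-convex part of the Hessian governs training, although it is negligible in every single step. Dropping it restores convergence under Robbins–Monro step sizes.

**Limitations.** Theorem 4 keeps $M$ fixed and gives no rate in $N$. Theorem 8 does not determine what Newton's method eventually does at a fixed width. Theorem 9 needs skewed output weights, since for symmetric ones $F_t\equiv0$ in the gradient cases. Theorem 10 covers only single samples and small $\gamma$. All results concern the method that computes gradient and Hessian on the same batch.

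## Appendix A. Proof details for the main results in Section 2

Constants $C$ and $\kappa>0$ may change from line to line and do not depend on $N$, $k$ or $i$. We write $\Delta$ for the increment from step $k$ to $k+1$, and $\mathbb E_k$ for expectation given the past before batch $k$ is drawn. We also put $h[v]=\sum_mv_m\nabla^2\phi_m$, so that $W_{vq^\top}=h[v]s^\top q$.

Direct differentiation gives the $c$- and $w$-components of $W_Q$:
$$W_Q^c=c\,a_Q(w),\qquad a_Q=\sum_{m,n}Q_{mn}\sigma'_m\sigma'_n\,x^m\!\cdot x^n,\qquad W^w_Q=\sum_{m,n}Q_{mn}\big(\sigma_m'\sigma_n+c^2\sigma_m''\sigma_n'\,x^m\!\cdot x^n\big)x^m.\tag{9}$$
For symmetric $Q\succ0$, since $|x^m|\ge1$,
$$a_Q\ge\lambda_{\min}(Q)\sum_m(\sigma_m')^2.\tag{10}$$

### A.1 Proof of Lemma 3

Let $A=K^{1/2}RK^{1/2}$ and $\bar A=\mathbb EA$. From $RKR\preceq R$ and $R\succeq P/(g+|K|)$ we obtain
$$0\preceq A\preceq I,\qquad \bar R\succeq\frac{b}{M(g+|K|)}I,\qquad \bar A\succ0.\tag{11}$$

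(i) In the variable $Z=K^{1/2}\Sigma K^{1/2}$, the operator $\mathcal L$ becomes $Z\mapsto\bar AZ+Z\bar A-\alpha\mathbb E[AZA]$. For $\alpha=0$ this is invertible, and $\Sigma=0$. For $\alpha>0$ it equals $\alpha^{-1}(\mathrm{Id}-\mathcal T)$, where
$$\mathcal TZ=\mathbb E[(I-\alpha A)Z(I-\alpha A)].$$
The map $\mathcal T$ preserves positive semidefiniteness, and $\mathcal TI\preceq I-\alpha\bar A\prec I$. It is therefore a strict contraction, and the Neumann series gives invertibility and $\Sigma\succeq0$. Finally, $Q$ is a rational function of $K$.

(ii) The functions $s$ and $\nabla^2\phi_m$ are bounded and Lipschitz on every slab $\{|c|\le C\}$. Hence (7) is a locally Lipschitz ODE for $X_t-\mathrm{id}$ on the open subset $\{K\succ0\}$ of $C_b(\operatorname{supp}\mu_0;\mathbb R^{d+2})$.

(iii) For $\alpha=0$, (6) gives $Q=\chi\tau^2\bar R/g=\nabla\Psi$. For $b=M$, we have $R=(gI+K)^{-1}$, and (5) is solved by
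$$\Sigma=\alpha\tau^2K^{-1}\big(2gI+(2-\alpha)K\big)^{-1}.$$
Substitution into (6) gives $Q=\psi'(K)$. For symmetric $Q$ we have $W_Q=\frac12\nabla\operatorname{tr}(Qss^\top)$. Thus $\frac d{dt}\Psi(K_t)=2\int W_Q\cdot\Pi_{\mu_t}W_Q\,d\mu_t$, which is (8). ∎

These formulas also show that, for $\chi=1$ in the gradient cases, $Q$ is smooth on a neighborhood of $\{K\succeq0\}$ and satisfies there, for $K\succeq 0$,
$$\frac{\kappa}{1+|K|}I\preceq Q(K)\preceq CI.\tag{12}$$

### A.2 Auxiliary technical results

For a parameter vector $\theta$, let $s_i=s(\theta^i)$, $h_i[v]=h[v](\theta^i)$, and
$$K=\langle ss^\top\rangle,\qquad u=f^N_\theta(\mathbf x)-\mathbf y,\qquad p=K^{-1}u,\qquad \omega=1+|p|.$$
Note that $\langle\phi\rangle=\varepsilon(\mathbf y+u)$.

Fix $C_0$ such that $|c|\le C_0/2$ under $\mu_0$ and $K_0\succeq2C_0^{-1}I$. Call $\theta$ *admissible* if
$$\max_i|c^i|\le C_0,\qquad K\succeq C_0^{-1}I,\qquad |p|\le\varepsilon^{-1/4}.$$
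Let $\nu$ be the first $k$ for which $\theta_k$ is not admissible.

We work on the event that $\theta_0$ is admissible and $|f^N_{\theta_0}(\mathbf x)|\le1$. Its probability tends to one, by the law of large numbers and $\mathbb E|f^N_{\theta_0}(\mathbf x)|^2=O(N^{1-2\beta})$. All one-step estimates below are for large $N$ and $k<\nu$, so that $\varepsilon\omega^2\le C$. We drop the index $k$ where possible and set
$$\rho=P(\xi-u),\qquad q=R\rho=R(\xi-Kp).$$

**Lemma 11 (One step).** *The matrix in (2) is positive definite, and*
$$z^i=\varepsilon D_i^{-1}s_i^\top\tilde q,\qquad D_i=I-\frac{\chi\varepsilon}{g}h_i[\rho],\qquad \tilde q=R_P\big(\langle sD^{-1}s^\top\rangle\big)\rho.\tag{13}$$
*Moreover,*
$$z^i=\varepsilon s_i^\top\tilde q+\frac{\chi\varepsilon^2}{g}h_i[\rho]s_i^\top q+O(\varepsilon^3\omega^3),\qquad \tilde q=q+O(\varepsilon\omega^2),\tag{14}$$
$$\Delta\theta^i,\ \Delta K=O(\alpha_k\varepsilon\omega),\qquad \Delta u=\alpha_kKq+O(\alpha_k\varepsilon\omega^2),\qquad \Delta p=\alpha_kq+O(\alpha_k\varepsilon\omega^2).\tag{15}$$

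*Proof.* After multiplication by $bN^{2\beta-1}$, the $i$-th block of (2) reads
$$gD_iz^i+s_i^\top P\langle sz\rangle=\varepsilon s_i^\top\rho .$$
Since $D_i=I+O(\varepsilon\omega)\succ0$, the system is positive definite. Substitution verifies (13), which is the push-through formula of [1]. Expanding $D_i^{-1}$ gives (14). Taylor's formula gives
$$\Delta u=\alpha_k\varepsilon^{-1}\langle sz\rangle+O(\alpha_k^2\varepsilon\omega^2).\tag{16}$$
Together with the Lipschitz continuity of $s$, this yields (15). ∎

In particular, $\omega_{k+1}\le C\omega_k$. Any coefficient built from $s_i$, $h_i$, their averages and smooth functions of $K$ is bounded and changes by $O(\alpha_k\varepsilon\omega)$ in one step.

**Lemma 12 (Residual bounds).** *For all $n$,*
$$\mathbb E[\omega_n^{10};\,n\le\nu]\le C,\qquad \mathbb P\big(\nu\le n,\ |p_\nu|>\varepsilon^{-1/4}\big)\le C\varepsilon^{1/2}(1+t_n).$$
*If $\alpha=0$, then $\mathbb E[|u_n|^2;\,n\le\nu]\to0$ as $n,N\to\infty$.*

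*Proof.* Let $v=K^{1/2}p$ and $V=|v|^2$. By (15),
$$V_{k+1}=\big|(I-\alpha_kA)v+\alpha_kK^{1/2}R\xi\big|^2+O(\alpha_k\varepsilon\omega^3).\tag{17}$$
By (11), $|(I-\alpha_kA)v|^2\le V-\alpha_kv^\top Av$. Put $Z=1+V$ and $\zeta=v^\top Av/Z\in[0,1]$. Then
$$Z_{k+1}\le(1-\alpha_k\zeta)Z+C\alpha_kZ^{1/2},\qquad\text{so}\qquad Z_{k+1}^5\le(1-\alpha_k\zeta)Z^5+C\alpha_kZ^{9/2}.$$
Since $\mathbb E_k\zeta\ge\kappa(1-1/Z)$, it follows that
$$\mathbb E_kZ_{k+1}^5\le(1-\kappa\alpha_k)Z^5+C\alpha_k .$$
Induction gives the first bound. Summation gives $\mathbb EZ^5_{n\wedge\nu}\le C(1+\varepsilon^{-2}t_n)$. On the event in the second bound, $Z_\nu^5\ge\kappa\varepsilon^{-5/2}$, so Markov's inequality applies.

Finally, $\xi$ is centered, so (17) gives
$$\mathbb E_kV_{k+1}\le(1-\kappa\alpha_k)V+C\alpha_k(\alpha_k+\varepsilon\omega^3).$$
The last claim follows by iteration, using the first bound and $\sum_k\alpha_k=\infty$. ∎

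A single step moves a neuron by order $\varepsilon$, whereas the drift has order $\varepsilon^2$. The next lemma removes the larger, oscillating part.

**Lemma 13 (Averaging).** *There are functions $\tilde\theta^i$ of $\theta$ such that $\tilde\theta^i-\theta^i=O(\varepsilon\omega)$, $\Delta\tilde\theta^i=O(\alpha_k\varepsilon^2\omega^2)$, and*
$$\mathbb E_k\Delta\tilde\theta^i=\alpha_k\varepsilon^2\Big[\mathcal V(\theta^i_k,\mu^N_k)+O\big((\varepsilon+|\alpha_k-\alpha|)\omega^3\big)\Big].$$

*Proof.* Write $\Pi$ for the projection $\Pi_{\mu_k^N}$, acting on arrays indexed by $i$.

*Step 1: Tangential part.* Set $\hat\theta^i=\theta^i-\varepsilon s_i^\top p$. Then
$$\Delta\hat\theta^i=\alpha_kz^i-\varepsilon s_i^\top\Delta p-\varepsilon(\Delta s_i)^\top p_{k+1}.$$
By Taylor's formula and (14)–(15),
$$\varepsilon(\Delta s_i)^\top p_{k+1}=\alpha_k\varepsilon^2h_i[p+\alpha_kq]s_i^\top q+O(\alpha_k\varepsilon^3\omega^3).$$
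With $Y=(\chi\rho/g-p-\alpha_kq)\,q^\top$, we obtain
$$\Delta\hat\theta^i=\varepsilon s_i^\top(\alpha_k\tilde q-\Delta p)+\alpha_k\varepsilon^2W_Y(\theta^i)+O(\alpha_k\varepsilon^3\omega^3).$$
The first term is $O(\alpha_k\varepsilon^2\omega^2)$ and is annihilated by $\Pi$. Hence
$$\Delta\hat\theta^i=O(\alpha_k\varepsilon^2\omega^2),\qquad (\Pi\Delta\hat\theta)^i=\alpha_k\varepsilon^2(\Pi W_Y)(\theta^i)+O(\alpha_k\varepsilon^3\omega^3).\tag{18}$$

*Step 2: Normal part.* Define $\Gamma=\varepsilon^{-2}(\langle\phi(\hat\theta)\rangle-\varepsilon\mathbf y)$. Since $\langle\phi(\theta)\rangle-\varepsilon Kp=\varepsilon\mathbf y$, Taylor's formula gives $\Gamma=O(\omega^2)$. Both $\hat\theta^i_k$ and $\hat\theta^i_{k+1}$ lie within $O(\varepsilon\omega)$ of $\theta_k^i$. Therefore
$$\varepsilon^2\Delta\Gamma=\langle s\,\Delta\hat\theta\rangle+O(\alpha_k\varepsilon^3\omega^3).$$
The normal part is thus an exact increment, up to the same error:
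$$\big((I-\Pi)\Delta\hat\theta\big)^i=s_i^\top K^{-1}\langle s\,\Delta\hat\theta\rangle=\Delta\big(\varepsilon^2s_i^\top K^{-1}\Gamma\big)+O(\alpha_k\varepsilon^3\omega^3).\tag{19}$$

*Step 3: Averaging the residual.* Let $Z=pp^\top$. Then
$$\mathbb E_k\rho q^\top=\tau^2\bar R+\mathbb E[PKZKR],\qquad \mathbb E_kpq^\top=-ZK\bar R,\qquad \mathbb E_kqq^\top=\tau^2\mathbb E[R^2]+\mathbb E[RKZKR],\tag{20}$$
where $\mathbb E$ averages over $P$ only. Introduce the linear map
$$\mathcal MZ=\frac\chi g\mathbb E[PKZKR]+ZK\bar R-\alpha\mathbb E[RKZKR].$$
Using (5), (6), (15) and (20), we find
$$\mathbb E_kY=Q(K)+\mathcal M(Z-\Sigma)+O(|\alpha_k-\alpha|\omega^2),$$
$$\mathbb E_k\Delta Z=-\alpha_k\mathcal L(Z-\Sigma)+O\big(\alpha_k(\varepsilon+|\alpha_k-\alpha|)\omega^3\big).$$
Now define
$$\tilde\theta^i=\hat\theta^i-\varepsilon^2s_i^\top K^{-1}\Gamma+\varepsilon^2\big(\Pi W_{\mathcal M\mathcal L^{-1}Z}\big)(\theta^i).$$
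The last term is linear in $Z$, with coefficients that change by $O(\alpha_k\varepsilon\omega)$ per step. Its increment is $O(\alpha_k\varepsilon^2\omega^2)$. Up to the stated error, its expected increment is $-\alpha_k\varepsilon^2(\Pi W_{\mathcal M(Z-\Sigma)})(\theta^i)$. This cancels the corresponding term of $\mathbb E_kY$ in (18). Adding (18) and (19) proves the lemma. ∎

### A.3 Proof of Theorem 4

Choose $C_0$ so that $|c|\le C_0/2$ under $\mu_t$ and $K_t\succeq2C_0^{-1}I$ for all $t\le T$. Let $n=k(T)$.

*Step 1: The finite-width dynamics.* For $k\le n\wedge\nu$, Lemma 13 gives
$$\theta^i_k=\theta^i_0+\sum_{j<k}(t_{j+1}-t_j)\,\mathcal V(\theta^i_j,\mu^N_j)+e^i_k,\tag{21}$$
where $e_k^i$ has three parts.

- The differences $\tilde\theta^i-\theta^i$ at times $0$ and $k$ are $O(\varepsilon^{3/4})$.
- The drift errors are bounded, uniformly in $i$ and $k$, by one random variable. By Lemma 12, its mean is at most $C\varepsilon^2\sum_{j<n}\alpha_j(\varepsilon+|\alpha_j-\alpha|)$. This tends to zero because $\varepsilon^2\sum_{j<n}\alpha_j\le T$ and $\alpha_j\to\alpha$.
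- The martingale part has increments at most $C\alpha_j\varepsilon^{3/2}$, and the squares of these bounds sum to at most $CT\varepsilon$. Azuma's maximal inequality and a union bound over the $N(d+2)$ coordinates bound it uniformly by $O_{\mathbb P}(\sqrt{\varepsilon\log N})$.

Hence $\max_{k\le n\wedge\nu}\max_i|e^i_k|\to0$.

*Step 2: Independent particles.* Let $\bar\theta^i_k=X_{t_k}(\theta^i_0)$. The field $\mathcal V$ depends on $\mu$ only through the integrals of $\nabla\phi_m\cdot\nabla\phi_{m'}$ and $\nabla\phi_l^\top\nabla^2\phi_m\nabla\phi_{m'}$. Along the flow, these integrands are bounded and uniformly Lipschitz in $t$. Their empirical averages therefore converge uniformly on $[0,T]$. Since $t_{j+1}-t_j\le\varepsilon^2$, the $\bar\theta^i_k$ satisfy (21) with their own empirical measure and a uniformly vanishing error.

*Step 3: Conclusion.* On configurations with $\max_i|c^i|\le C_0$ and $K\succeq C_0^{-1}I$, the field $\mathcal V$ is Lipschitz in the norm $\max_i|\cdot|$. Gronwall's inequality gives
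$$\max_{k\le n\wedge\nu}\max_i|\theta_k^i-\bar\theta^i_k|\to0.$$
By the choice of $C_0$, the first two admissibility conditions thus hold at time $n\wedge\nu$ with probability tending to one. Lemma 12 gives the same for the third, so $\mathbb P(\nu>n)\to1$.

Positive definiteness now follows from Lemma 11. The limits of the kernel and of $\varepsilon f^N_\theta(x)=\langle c\sigma(w\cdot x)\rangle$ follow from the law of large numbers. The last assertion follows from Lemma 12. ∎

### A.4 Proof of Corollary 5

(i) The first limit follows from Theorem 4, since $X_t\to\mathrm{id}$ uniformly as $t\to0$. For the second, let
$$e_k=K_0^{-1/2}\big(f^N_{\theta_k}(\mathbf x)-f_k^*\big),\qquad \delta_k=\varepsilon+|K(\mu^N_k)-K_0|.$$
By (4) and (15), $e_{k+1}=(I-\alpha_kA)e_k+O(\alpha_k\delta_k\omega^2)$, with $A$ evaluated at $K_0$. By (11) and Jensen's inequality,
$$\mathbb E_k|e_{k+1}|\le(1-\kappa\alpha_k)|e_k|+C\alpha_k\delta_k\omega^2.$$
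Consequently,
$$\mathbb E[|e_{n_N}|;\,n_N\le\nu]\le\mathbb E|e_0|+C\max_{k<n_N}\mathbb E[\delta_k\omega_k^2;\,k<\nu].$$
The right-hand side tends to zero by Cauchy–Schwarz, Lemma 12 and bounded convergence.

(ii) Since $X_t=\mathrm{id}+t\mathcal V(\cdot,\mu_0)+O(t^2)$, it suffices by Theorem 4 and (8) to show that $\mathcal V(\cdot,\mu_0)\ne0$ in $L^2(\mu_0)$.

Let $Q=Q(K_0)$. By (9), the $c$-component of this field is $c\,a_Q(w)$ plus a function of $w$ alone. Its squared norm is thus at least $\mathbb E[c^2]\,\mathbb E[a_Q^2]$. It remains to show that $a_Q\not\equiv0$. In the gradient cases, this follows from (10) and (12).

In general, take $p$ centered with covariance $\Sigma$ and independent of $(P,\xi)$. By (5) and (20),
$$Q=\mathbb E[(\rho/g-p-\alpha q)q^\top],\qquad 2\mathbb E[p\cdot q]+\alpha\mathbb E|q|^2=0 .$$
Since $\rho=(gI+PK_0P)q$, we get $\operatorname{tr}Q\ge(1-\alpha/2)\mathbb E|q|^2>0$. So $Q_{mm}>0$ for some $m$.

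Choose $v\perp x^m$ with $v\cdot x^n\ne0$ for all $n\ne m$, and choose $w$ with $\sigma'(w\cdot x^m)\ne0$. If $\sigma'$ vanishes at infinity, then as $r\to\infty$,
$$a_Q(w+rv)\to Q_{mm}|x^m|^2\sigma'(w\cdot x^m)^2>0 .$$
This completes the proof. ∎

### A.5 Proof of Theorem 7

*Step 1: The residual.* For $\chi=0$ we have $z^i=\varepsilon s_i^\top q$ exactly. By (16) and Taylor's formula,
$$\Delta u=\alpha_kKq+O(\alpha_k^2\varepsilon\omega^2),\qquad \Delta(K^{-1})=\alpha_k\varepsilon\Lambda[q]+O(\alpha_k^2\varepsilon^2\omega^2),$$
where $\Lambda$ is a bounded linear map determined by $\theta_k$. Hence $V=u^\top K^{-1}u$ satisfies
$$\Delta V=2\alpha_k\,u\cdot q+\alpha_k\varepsilon\,u^\top\Lambda[q]u+O(\alpha_k^2\omega^2).$$
Since $\mathbb E_kq=-\bar Ru$ and $\varepsilon|u|=O(\varepsilon^{3/4})$, we obtain
$$\mathbb E_k\Delta V\le-\kappa\alpha_kV+C\alpha_k^2\omega^2 .$$
By Lemma 12, $\mathbb E\sum_{k<\nu}\alpha_k^2\omega_k^2\le C$. Therefore
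$$V_{n\wedge\nu}+\sum_{k<n\wedge\nu}\big(\kappa\alpha_kV_k-C\alpha_k^2\omega_k^2\big)$$
is a supermartingale that is bounded in $L^1$, uniformly in $N$. It follows that $V_{n\wedge\nu}$ converges almost surely, and that
$$\mathbb E\sum_{k<\nu}\alpha_kV_k\le C,\qquad \sup_{k\le\nu}V_k=O_{\mathbb P}(1).\tag{22}$$

*Step 2: The parameters.* In the increment of $\hat\theta^i=\theta^i-\varepsilon s_i^\top K^{-1}u$, the terms $\alpha_k\varepsilon s_i^\top q$ cancel. Expanding $s_i^\top K^{-1}$ to first order gives
$$\Delta\hat\theta^i=\alpha_k\varepsilon^2\Lambda_i[q,u]+O(\alpha_k^2\varepsilon^2\omega^2),$$
with bounded bilinear maps $\Lambda_i$ determined by $\theta_k$.

Insert $q=R\xi-Ru$. The terms containing $\xi$ form a martingale with increments at most $C\alpha_k\varepsilon^{7/4}$. It converges almost surely. By Azuma's maximal inequality, it is $O_{\mathbb P}(\varepsilon^{7/4}\sqrt{\log N})$ uniformly in $i$ and $k$. The remaining terms are at most $C\varepsilon^2(\alpha_kV_k+\alpha_k^2\omega_k^2)$, and these bounds have expected sum $O(\varepsilon^2)$.

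Together with (22), this shows $\sup_{k\le\nu}\max_i|\theta^i_k-\theta^i_0|=O_{\mathbb P}(\varepsilon)$, and hence $\mathbb P(\nu=\infty)\to1$. On $\{\nu=\infty\}$, both $\hat\theta_k$ and $V_k$ converge. The limit of $V_k$ is zero by (22) and $\sum_k\alpha_k=\infty$. Thus $\theta_k$ converges to an interpolant. Finally,
$$|f^N_{\theta_k}(x)-f^N_{\theta_0}(x)|\le C\varepsilon^{-1}\max_i|\theta^i_k-\theta^i_0|,$$
which gives the bound on the predictions. ∎

### A.6 Proof of Theorem 8

Write $Q_t=Q(K_t)$ and $a_t=a_{Q_t}$. Split $K_t=K^c_t+K^w_t$ into its positive semidefinite parts
$$(K^c_t)_{mn}=\int\sigma_m\sigma_n\,d\mu_t,\qquad (K^w_t)_{mn}=\int c^2\sigma_m'\sigma_n'\,x^m\!\cdot x^n\,d\mu_t .$$

*Step 1: Global existence.* Consider (7) without the projection. By (9) and (12), $|\dot c|\le C|c|$ and $|\dot w|\le C(1+c^2)$. This flow therefore exists for all time, with bounded displacement on bounded time intervals.

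The flow commutes with $(c,w)\mapsto(-c,w)$, so $\mu_t$ is symmetric in $c$. As $sW_Q$ is odd in $c$, we have $\int sW_{Q_t}\,d\mu_t=0$.

For fixed $c$, the $w$-component of $X_t(c,\cdot)$ is a bounded continuous perturbation of the identity. It is surjective by Brouwer's theorem. Hence the $w$-marginal of $\mu_t$ has full support and $K_t\succ0$. The unprojected flow thus solves (7), and $T^*=\infty$.

By (8), $\Psi(K_t)$ is nondecreasing. We show that it is unbounded, which gives $|K_t|\to\infty$. Suppose it is bounded. Integrating (12) along a ray gives $\Psi(K)\ge\kappa\log(1+|K|)$. So $K_t$ is bounded, and $Q_t\succeq\kappa I$.

*Step 2: Almost every neuron saturates.* By (8),
$$\int_0^\infty\!\!\int\big(c^2a_t^2+|W^w_{Q_t}|^2\big)\,d\mu_t\,dt<\infty.\tag{23}$$
Along each trajectory $|c_t|$ is nondecreasing, and $c_0\ne0$ almost surely. By (10) and (23), almost every trajectory satisfies
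$$\int_0^\infty\sigma'(w_t\cdot x^m)^4\,dt<\infty,\qquad \int_0^\infty|\dot w_t|^2\,dt<\infty .$$
The second bound makes $w_t$ uniformly continuous. The first then forces
$$\sigma'(w_t\cdot x^m)\to0\quad\text{for all }m.\tag{24}$$
By continuity in $t$, each $\tanh(w_t\cdot x^m)$ converges to $1$ or to $-1$. Hence $K^c_t$ converges to some $K^c_\infty$.

*Step 3: The kernel converges.* Let $m_t=\int c^2d\mu_t$. Then $\dot m_t=2\operatorname{tr}(Q_tK^w_t)$ is bounded, so $m_t\le C(1+t)$. By Cauchy–Schwarz,
$$\int c^2a_t^2\,d\mu_t\ge\frac{\dot m_t^2}{4m_t}\ge\frac{\kappa(\operatorname{tr}K_t^w)^2}{1+t}.$$
Thus (23) gives $\liminf_t\operatorname{tr}K^w_t=0$. Since $\Psi(K_t)$ is monotone, its limit is $\Psi(K^c_\infty)$. By (12),
$$\operatorname{tr}K^w_t\le C\big(\Psi(K_t)-\Psi(K^c_t)\big)\to0 .$$
Therefore $Q_t\to Q_\infty\succ0$. Write $a=a_{Q_\infty}$, and note that $a(0)>0$.

*Step 4: A trap.* For $J\subset\{1,\dots,M\}$, let $a^J$ be the sum defining $a$, restricted to $m,n\in J$. By Sard's theorem, some $a_*\in(0,a(0))$ is a regular value of every $a^J$.

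We claim that $|\nabla a|\ge\delta$ on $\{a=a_*\}$ for some $\delta>0$. Otherwise there are $w_j$ with $a(w_j)=a_*$ and $\nabla a(w_j)\to0$. Along a subsequence, $w_j\cdot x^m$ converges for $m$ in some set $J$ and tends to $\pm\infty$ for the other $m$. Linear maps have closed range, so the finite limits equal $\bar w\cdot x^m$ for some $\bar w$. Since $\sigma'$ and $\sigma''$ vanish at infinity, $a^J(\bar w)=a_*$ and $\nabla a^J(\bar w)=0$. This contradicts the choice of $a_*$.

By (9), $\dot w=\frac12c^2\nabla a_t(w)+O(1)$, and $\nabla a_t\to\nabla a$ uniformly. Hence there are $t_1,c_1$ such that $\frac d{dt}a(w_t)>0$ whenever $t\ge t_1$, $|c_t|\ge c_1$ and $a(w_t)=a_*$. After time $t_1$, no trajectory can therefore leave the open set
$$\mathcal O=\{|c|>c_1,\ a(w)>a_*\}.$$

Take $(c_0,0)\in\operatorname{supp}\mu_0$ with $c_0\ne0$. Since $\sigma(0)=\sigma''(0)=0$, its trajectory stays at $w=0$. By (10), $|c_t|\ge|c_0|e^{\kappa t}$, so it lies in $\mathcal O$ at some time $t_2\ge t_1$. By continuity of $X_{t_2}$, the same holds for a set of initial neurons of positive measure. These neurons stay in $\mathcal O$, which contradicts (24).

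Thus $|K_t|\to\infty$. The finite-width statements follow from Theorem 4 and $|K|\le C(1+\max_i|c^i|^2)$. ∎

### A.7 Proof of Theorem 9

We have $F_0=0$. By Theorem 4, it suffices to show that $\dot F_0(x)\ne0$ for almost every $\check x$.

Let $\phi_x=c\cos(w\cdot x)$ and $Q=Q(K_0)\succ0$. For some $\lambda\in\mathbb R^M$ independent of $x$,
$$\dot F_0(x)=H(x)-\sum_m\lambda_m\mathsf K(x,x^m),\qquad H(x)=\int\nabla\phi_x\cdot W_Q\,d\mu_0,\qquad \mathsf K(x,x^m)=\int\nabla\phi_x\cdot\nabla\phi_m\,d\mu_0 .$$
By (9) and $\mathbb Ec=0$,
$$H(x)=-\mathbb E[c^3]\sum_{m,n}Q_{mn}(x\cdot x^m)(x^m\!\cdot x^n)\,\mathbb E\big[\sin(w\cdot x)\cos(w\cdot x^m)\sin(w\cdot x^n)\big].$$
For Gaussian $w$,
$$\mathbb E[\sin(w\cdot x)\sin(w\cdot v)]=e^{-(|x|^2+|v|^2)/2}\sinh(x\cdot v),$$
and the same identity holds with $\cos$ and $\cosh$. Therefore
$$e^{|x|^2/2}H(x)=-\frac{\mathbb E[c^3]}2\sum_{m,n,\pm}Q_{mn}(x\cdot x^m)(x^m\!\cdot x^n)\,e^{-|x^n\pm x^m|^2/2}\sinh\big(x\cdot(x^n\pm x^m)\big),$$
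$$e^{|x|^2/2}\mathsf K(x,x^m)=e^{-|x^m|^2/2}\big(\cosh(x\cdot x^m)+\mathbb E[c^2]\,(x\cdot x^m)\sinh(x\cdot x^m)\big).$$

Relabel so that $\ell=|\check x^1|^2$ is maximal. By non-collinearity, $|\check x^1\cdot\check x^n|<\ell$ for $n\ne1$. Take $x=(r\check x^1,1)$ with $r\to\infty$. The term with $m=n=1$ and the plus sign has exact order $re^{2\ell r}$, because $Q_{11}>0$. All other terms in both displays have strictly smaller exponential rates.

Thus $\dot F_0$ is a real-analytic function of $\check x$ that is not identically zero. Its zero set has Lebesgue measure zero. ∎

### A.8 Proof of Theorem 10

*Step 1: Preparation.* For a bounded nonconstant $\sigma$, the functions $x\mapsto\sigma(w\cdot x)$ span a dense subspace of $L^2$ of the input law [15, Theorem 1]. Since $w$ has full support, the functions
$$f_v(x)=\int v(w)\sigma(w\cdot x)\,d\mu_0,\qquad v\text{ bounded},$$
are dense as well. Indeed, a function orthogonal to all $f_v$ is, by continuity in $w$, orthogonal to every $\sigma(w\cdot x)$.

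Fix a small $\eta\in(0,1)$. Choose $v$ with $\|f^\circ-f_v\|_{L^2}\le\eta$, and then $\delta>0$ with $\delta(1+\|v\|_\infty)\le\eta$. The constants below do not depend on $\eta$, $v$ or $\delta$, although the required width does.

Let $v^i=v(w^i_0)$, $\phi_x=c\sigma(w\cdot x)$ and $\mathsf K(x)=\int|\nabla\phi_x|^2d\mu_0$. The uniform law of large numbers applies to bounded integrands that are continuous in $x\in\mathcal X$. Hence, with probability tending to one, the initial averages
$$\langle\phi_x\rangle,\qquad \langle v\sigma(w\cdot x)\rangle,\qquad \langle|\nabla\phi_x|^2\rangle,\qquad \langle|\nabla_w\phi_x|^2\rangle$$
are uniformly within $\delta$ of $0$, $f_v(x)$, $\mathsf K(x)$ and $\mathsf K^w(x)$, respectively. Fix such a $\theta_0$.

*Step 2: One step.* Let $k<\nu_\delta$, and write $x=x_k$, $f=f^N_{\theta_k}(x)$ and $r=y_k-f$. Since $\varepsilon f=\langle\phi_x\rangle=O(\delta)$, we have $\varepsilon|r|\le C\delta$ for large $N$. Formula (13) requires only $D_i\succ0$, so it applies and gives
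$$D_iz^i=\varepsilon\tilde q\,\nabla\phi_x(\theta^i),\qquad D_i=I+O(\delta),\qquad \tilde q=\frac{r\,(1+O(\delta))}{\gamma+\mathsf K(x)} .$$
In particular, $z^i=O(\delta)$. The $c$-row of this system is
$$z^i_c=\varepsilon\tilde q\,\sigma(w^i\cdot x)+\frac{\varepsilon r}{\gamma}\,\sigma'(w^i\cdot x)\,x\cdot z^i_w .$$
Multiplying by $c^i$, respectively $v^i$, and averaging gives
$$\langle cz_c\rangle=\varepsilon^2\tilde q\Big[f+\frac r\gamma\big(\mathsf K^w(x)+O(\delta)\big)\Big],\qquad \langle vz_c\rangle=\varepsilon\tilde q\,\big[f_v(x)+O(\eta)\big].$$

*Step 3: A growing potential.* Let $\Phi=\frac12\langle(c-\varepsilon v)^2\rangle$. By convexity,
$$\Delta\Phi\ge\alpha_k\langle(c-\varepsilon v)z_c\rangle=\alpha_k\varepsilon^2\tilde q\Big[f-f_v(x)+\frac r\gamma\mathsf K^w(x)+O\big(\eta(1+|r|)\big)\Big].$$
Write $e=f^\circ(x)-f$ and $\xi=y_k-f^\circ(x)$. Then $r=e+\xi$, $f-f_v=-e+(f^\circ-f_v)$ and $\mathbb E_k[\xi\,|\,x]=0$. By Cauchy–Schwarz,
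$$\frac{\mathbb E_k\Delta\Phi}{\alpha_k\varepsilon^2}\ge\mathbb E_k\bigg[\frac{(\mathsf K^w/\gamma-1)\,e^2+(\mathsf K^w/\gamma)\,\xi^2}{\gamma+\mathsf K}\bigg]-C\eta\,(1+\mathbb E_ke^2).$$
Since $\gamma<\min_{\mathcal X}\mathsf K^w$ and $\mathbb E\xi^2>0$, the first term is at least $\kappa(1+\mathbb E_ke^2)$. For $\eta$ small enough, we therefore have
$$\mathbb E_k\Delta\Phi\ge\tfrac\kappa2\,\alpha_k\varepsilon^2 .$$
For large $N$, $0\le\Phi_k\le C$ for all $k\le\nu_\delta$, because each step is $O(\delta)$. Summing up to $n\wedge\nu_\delta$ and letting $n\to\infty$ gives $\mathbb E\big[\sum_{k<\nu_\delta}\alpha_k\,\big|\,\theta_0\big]\le C\varepsilon^{-2}$. ∎
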